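\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\R}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\err}{\mathsf{err}}

\title{Hypercontractivity via Strong Data Processing:\\ A Quantum Ahlswede--G\'acs Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypercontractivity ribbon of a bipartite state limits what local operations can produce from arbitrarily many copies of that state. For classical states, Ahlswede and G\'acs proved that the limiting slope of the ribbon is the strong data processing constant of the relative entropy. Delgosha and Beigi asked whether this holds for quantum states. We prove that for every finite dimensional state the slope equals the \emph{regularized} strong data processing constant. The regularization can be dropped for separable states, but not in general. As a consequence, the slope gives the exact amount of one-way classical communication needed to agree on a random string using unlimited copies of the state, with an exponential strong converse. We also show that the completely bounded ribbon of every non-product state is just the diagonal.
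\end{abstract}

\section{Introduction}

Suppose that two parties share arbitrarily many copies of a state $\rho_{AB}$. To prove that they cannot generate some other state by local operations, one needs a measure of correlation that takes the same value on $\rho_{AB}$ and on $\rho_{AB}^{\otimes n}$. Such measures have been built from entropy inequalities and from norm inequalities. In the classical case the two constructions are tied together by a theorem of Ahlswede and G\'acs~\cite{AG}. In this paper we prove the corresponding theorem for quantum states.

\subsection{Strong data processing}

All spaces in this paper are finite dimensional. Restricting to their supports, we assume that $\rho_A$ and $\rho_B$ are invertible. Put $\pi=\rho_A^T$ and $\tau=\rho_B$, and write $\pi_n=\pi^{\otimes n}$, $\tau_n=\tau^{\otimes n}$. The state $\rho_{AB}$ determines a channel
\[
\Phi(X)=\tr_A\big[\rho_{AB}\,(\rho_A^{-1/2}X^T\rho_A^{-1/2}\otimes I)\big],\qquad \Phi(\pi)=\tau .
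\]
Every pair consisting of a channel and an invertible input state arises in this way. The \emph{strong data processing constants} of $\rho_{AB}$ are
\[
\eta_n=\sup_{\sigma\neq\pi_n}\frac{D(\Phi^{\otimes n}(\sigma)\|\tau_n)}{D(\sigma\|\pi_n)},\qquad\qquad \eta_\infty=\sup_n\eta_n ,
\]
where $D$ is the relative entropy and $\sigma$ ranges over states on $A^n$.

\subsection{Hypercontractivity}

For $p,q\geq1$, with H\"older conjugates $p',q'$, let
\[
\widetilde\rho=(\rho_A^{-1/2p}\otimes\rho_B^{-1/2q})\,\rho_{AB}\,(\rho_A^{-1/2p}\otimes\rho_B^{-1/2q}).
\]
We will use the coordinates $s=1/p'$ and $t=1/q$. Define
\begin{equation}\label{eq:lambda}
\lambda_n(s,t)=\max\big\{\tr[\widetilde\rho^{\,\otimes n}(X\otimes Y)]:\ X,Y\geq0,\ \|X\|_p=\|Y\|_q=1\big\}.
\end{equation}
The \emph{hypercontractivity ribbon} $\R(\rho)$ of Delgosha and Beigi~\cite{DB} is the set of pairs $0\leq s\leq t<1$ such that $\lambda_n(s,t)\leq1$ for all $n$. Its slope at height $t>0$ and its limiting slope are
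\[
\kappa_\rho(t)=\min\{s/t:\ (s,t)\in\R(\rho)\},\qquad\qquad s^*(\rho)=\inf_{t>0}\kappa_\rho(t).
\]
For classical states the theorem of Ahlswede and G\'acs says that $s^*=\eta_1$ (see also~\cite{AGKN}). Delgosha and Beigi proved that $\eta_1\leq s^*$ for quantum states, and asked whether equality holds. Applied to $\rho^{\otimes n}$, their bound gives $\eta_\infty\leq s^*$.

For noisy Bell states equality follows from a theorem of King~\cite{King}. Hypercontractivity of tensor powers of depolarizing channels is studied further in~\cite{BDR,DGOYZ}. For general channels, the relation between the two notions for a single use is discussed in~\cite{HRF}, and Gao and Wang~\cite{GW} derive entropy contraction from hypercontractivity. Cao~\cite{Cao} has shown that the one-copy constant does not tensorize, which indicates that $\eta_\infty$ is the right quantity to compare with $s^*$.

The difficulty in proving $s^*\leq\eta_\infty$ is that a single pair $(s,t)$ has to work for all $n$. Entropy contraction alone does not give this kind of uniformity in the dimension. For example, an erasure channel with a maximally mixed input has the same $\eta_1$ in every dimension, while its ribbon shrinks to the diagonal. So the product structure must be used. The classical proof does this by reducing to one copy, which is impossible here. The usual strong converse methods, such as reverse hypercontractivity~\cite{BDR,CDR}, leave an error term that grows with $n$, and the definition of the ribbon allows no error.

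\subsection{Quantum Ahlswede--G\'acs theorem}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every finite dimensional state $\rho_{AB}$ we have $s^*=\eta_\infty$. More precisely, there is a constant $c$, depending only on $\rho_{AB}$, such that for all $0<t\leq1/2$,
\[
\eta_\infty\ \leq\ \kappa_\rho(t)\ \leq\ \eta_\infty+c\,\sqrt t\,\log^4(1/t).
\]
\end{theorem}

In terms of sandwiched R\'enyi divergences, a pair with $0<s\leq t$ belongs to the ribbon if and only if
\begin{equation}\label{eq:renyi}
\widetilde D_{q'}(\Phi^{\otimes n}(\sigma)\|\tau_n)\leq \frac st\,\widetilde D_p(\sigma\|\pi_n)\qquad\text{for all $n$ and $\sigma$.}
\end{equation}
Thus any contraction of relative entropy that holds for all tensor powers extends to R\'enyi orders above $1$, with an arbitrarily small loss in the constant. The orders do not depend on $n$, the inputs may be entangled, and there is no additive error.

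The theorem also gives the ribbon an operational meaning. With unlimited copies of $\rho_{AB}$, agreeing on a random string costs exactly $1-s^*$ bits of one-way classical communication per bit of min-entropy. Below this rate the probability of agreement is exponentially small in the min-entropy (Theorem~\ref{thm:agree}). Finally, we answer the other question of~\cite{DB}, whether the ribbon can differ from its completely bounded version. The latter turns out to be the diagonal for every non-product state (Theorem~\ref{thm:cb}).

Here is the idea of the proof of Theorem~\ref{thm:main}. Fix $s/t$ slightly above $\eta_\infty$, and filter $\rho^{\otimes n}$ locally by the optimal operators in~\eqref{eq:lambda}. By optimality, the filtered state is itself hypercontractive. Using the entropy inequality, we show that the filter barely changes most of the copies. A de Finetti argument then yields a single-copy state $\theta$, at distance $O(t^3)$ from $\rho$, whose ribbon contains $(s,t)$. At this point $n$ has disappeared. It remains to move from $\theta$ to $\rho$, and we show by complex interpolation that this shifts $(s,t)$ by only $O(t^{3/2})$.

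Section~\ref{sec:pre} collects the tools that we need. Theorem~\ref{thm:main} is proved in Section~\ref{sec:slope}. Section~\ref{sec:examples} contains consequences and examples, and Section~\ref{sec:conclusion} lists some open problems.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural, and $S$ is the von Neumann entropy. Logarithms and negative powers of a positive semi-definite operator are taken on its support, and are zero on its kernel. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\rho_{AB}$.

Fix a purification $\varphi_{ABE}$ of $\rho_{AB}$, and let $C=BE$. We identify an operator $Z:\mathcal H_A\to\mathcal H_C$ with the vector $\sum_j\ket j\otimes Z\ket j$. The norm of this vector is $\|Z\|_2$, and its marginals on $A$ and $C$ are $(Z^\dagger Z)^T$ and $ZZ^\dagger$. Then $\varphi=V\pi^{1/2}$ for an isometry $V$, and $\Phi(X)=\tr_E(VXV^\dagger)$.

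\subsection{Properties of the ribbon}

Let $\Gamma_\pi^x(X)=\pi^{x/2}X\pi^{x/2}$. Then $\lambda_n(s,t)$ is the $p\to q'$ norm of $(\Gamma_\tau^{-t}\circ\Phi\circ\Gamma_\pi^{s})^{\otimes n}$. Let $\R^{(1)}(\rho)$ be the set of pairs $s\leq t$ with $\lambda_1(s,t)\leq1$. We use the following facts from~\cite{DB}, numbered as in the arXiv version.

\begin{itemize}
\item[(R1)] $\lambda_n\geq1$, with equality when $s=t$, and $\log\lambda_n$ is convex in $(s,t)$. In particular $\R(\rho)$ is convex (Remark 7, Theorem 13 and the proof of Theorem 14).
\item[(R2)] Local channels can only enlarge $\R^{(1)}$ and $\R$ (Theorem 10 and Corollary 11).
\item[(R3)] If $(s,t)\in\R^{(1)}(\theta)$, then
\begin{equation}\label{eq:H}
\tr[\theta(M\otimes N)]\leq\tr(\theta_AM^p)^{1/p}\,\tr(\theta_BN^q)^{1/q}\qquad\text{for all }M,N\geq0
\end{equation}
(Lemma 15).
\item[(R4)] $\eta_\infty\leq s^*$ (Theorem 17 applied to tensor powers).
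\end{itemize}

Fact (R3) has a converse, by the standard pinching argument.

\begin{lemma}\label{lem:pinch}
Let $0<s\leq t<1$. If $\theta^{\otimes k}$ satisfies~\eqref{eq:H} for every $k$, then $(s,t)\in\R(\theta)$.
\end{lemma}

\begin{proof}
Let $X,Y\geq0$ act on $k$ copies, and let $X',Y'$ be their pinchings by the eigenspaces of $\theta_A^{\otimes k}$ and $\theta_B^{\otimes k}$. Then $X\leq(k+1)^{d_A}X'$ and $\|X'\|_p\leq\|X\|_p$, and similarly for $Y$. Applying~\eqref{eq:H} to $M=(\theta_A^{\otimes k})^{-1/p}X'$ and $N=(\theta_B^{\otimes k})^{-1/q}Y'$ gives $\lambda_k\leq(k+1)^{d_A+d_B}$ for the state $\theta$. Since $\lambda_{kr}\geq\lambda_k^r$ for all $r$, we get $\lambda_k\leq1$.
\end{proof}

We also need a variant of the maximal correlation (see~\cite{GT}). Let $\|X\|_\pi=\|\Gamma_\pi^{-1/2}(X)\|_2$, and define
\[
\hat\mu=\max\{\|\Phi(X)\|_\tau:\ \tr X=0,\ \|X\|_\pi\leq1\}.
\]
The map $\Gamma_\tau^{-1/2}\circ\Phi\circ\Gamma_\pi^{1/2}$ sends $\pi^{1/2}$ to $\tau^{1/2}$, and maps the orthogonal complement of the first into that of the second with norm $\hat\mu$. By (R1) at $s=t=1/2$, every channel is a contraction for these weighted norms. In particular $\hat\mu\leq1$.

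\subsection{Relative entropy}

For states $\alpha,\beta$ and $0\leq x\leq1$, put $Q_x(\alpha\|\beta)=\tr(\alpha^{1-x}\beta^x)$. Expanding in the two eigenbases and using the inequalities of H\"older and Jensen, we see that
\begin{equation}\label{eq:Q}
e^{-xD(\alpha\|\beta)}\leq Q_x(\alpha\|\beta)\leq1,\qquad\text{and $Q_x$ is log-convex in $x$.}
\end{equation}

The Bures distance $\mathsf b(\alpha,\beta)=(2-2\|\sqrt\alpha\sqrt\beta\|_1)^{1/2}$ is the least distance between purifications of $\alpha$ and $\beta$. It is a metric, it does not increase under channels, and $\mathsf b(\alpha,\beta)^2\leq\|\alpha-\beta\|_1$. We use the recovery theorem of~\cite{JRSWW} in the following form.

\begin{theorem}\label{thm:recovery}
For a channel $\mathcal N$ and an invertible state $\nu$ with $\mathcal N(\nu)$ invertible, there is a channel $\mathcal P$ such that for all states $\alpha$,
\[
\mathsf b\big(\alpha,\mathcal P\mathcal N(\alpha)\big)^2\leq D(\alpha\|\nu)-D(\mathcal N(\alpha)\|\mathcal N(\nu)).
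\]
The channel $\mathcal P$ is an average, over real $u$, of the rotated Petz maps
\[
Y\mapsto\nu^{\frac12-iu}\,\mathcal N^\dagger\big(\mathcal N(\nu)^{-\frac12+iu}\,Y\,\mathcal N(\nu)^{-\frac12-iu}\big)\,\nu^{\frac12+iu}.
\]
\end{theorem}

\subsection{De Finetti theorem}

\begin{theorem}\label{thm:definetti}
For each $j\geq1$ let $\alpha_j$ be a state on $j$ copies of a register. Suppose that the marginal of $\alpha_m$ on any $j$ copies, taken in increasing order, is $\alpha_j$. Then there is a probability measure $P$ on states such that $\alpha_j=\int\theta^{\otimes j}\,dP(\theta)$ for all $j$.
\end{theorem}

This combines two known theorems. Apply an informationally complete measurement to every copy. All subsequences of the sequence of outcomes have the same law, so the outcomes are exchangeable by the theorem of Ryll-Nardzewski~\cite{RN}. Hence each $\alpha_j$ is permutation invariant, and the quantum de Finetti theorem~\cite{HM} applies.

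\section{The slope of the hypercontractivity ribbon}\label{sec:slope}

\subsection{Continuity of the ribbon}

A small change in $\rho$ may change $\lambda_n$ by a factor exponential in $n$. Nevertheless the ribbon moves only a little.

\begin{theorem}\label{thm:cont}
Let $m,\kappa_0>0$ and $0<\mu_0<1$. There are $c,\epsilon_0>0$, depending only on these numbers and the dimensions, with the following property. Suppose that $\rho_A,\rho_B\geq mI$, $\hat\mu(\rho)\leq\mu_0$ and $\|\theta-\rho\|_1\leq\epsilon\leq\epsilon_0$. If $(s,t)\in\R(\theta)$ with $0<t\leq1/2$ and $s\geq\kappa_0t$, then
\[
\kappa_\rho(t)\leq(s+c\sqrt\epsilon)/t .
\]
\end{theorem}

\begin{proof}
In this proof the constants depend on the quantities listed in the statement.

We first correct the marginals. With $x=\epsilon/m$, the operator $\nu_A=\theta_A+(\rho_A-\theta_A)/x$ is a state. The channel that replaces its input by $\nu_A$ with probability $x$ sends $\theta_A$ to $\rho_A$. We do the same on $B$. By (R2) we may therefore assume that $\theta$ and $\rho$ have the same marginals, and that $\|\theta-\rho\|_1=O(\epsilon)$.

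Next we show that for a constant $c_1$,
\begin{equation}\label{eq:noisy}
(s,t)\in\R(\rho_z)\quad\text{for }0\leq z\leq1-c_1\epsilon,\qquad\text{where }\rho_z=z\rho+(1-z)\rho_A\otimes\rho_B .
\end{equation}
Let $u,v\in\{\pm1\}$ be uniform bits with correlation $\beta=\sqrt{\kappa_0/2}$. We have $\beta^2\leq\frac{s(1-t)}{t(1-s)}=(p-1)(q-1)$. So the Bonami--Beckner inequality~\cite{OD} gives
\[
\mathbb E\,|f(u)g(v)|\leq(\mathbb E|f|^p)^{1/p}(\mathbb E|g|^q)^{1/q}.
\]
It follows that tensoring a state with this pair of bits preserves the property $(s,t)\in\R^{(1)}$. Indeed, only the diagonal blocks $X_u,Y_v$ of $X,Y$ enter~\eqref{eq:lambda}, and the trace there is at most $2^{1/p+1/q}\,\mathbb E\,\|X_u\|_p\|Y_v\|_q\leq\|X\|_p\|Y\|_q$.

Choose bases $\{a_j\}$ and $\{b_k\}$ of the traceless hermitian operators, with operator norms at most $m$. The states
\[
\chi_{jk}^\pm=\mathbb E\,(\rho_A+ua_j)\otimes(\rho_B\pm vb_k)=\rho_A\otimes\rho_B\pm\beta\,a_j\otimes b_k
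\]
are obtained from the pair of bits by local channels. Hence every tensor product of copies of $\theta$ and of these states has $(s,t)$ in its $\R^{(1)}$. Now write
\[
\rho_z=z\theta+(1-z)\Big(\rho_A\otimes\rho_B+\frac z{1-z}(\rho-\theta)\Big).
\]
The difference $\rho-\theta$ lies in the span of the $a_j\otimes b_k$. So for a large enough $c_1$ and $z\leq1-c_1\epsilon$, the bracket is a convex combination of the $\chi_{jk}^\pm$. Then $\rho_z^{\otimes n}$ is a convex combination of the tensor products above, all of which have the same marginals. For fixed marginals the maximum in~\eqref{eq:lambda} is convex in the state. This proves~\eqref{eq:noisy}.

Finally we remove the noise. Define $h,\vartheta>0$ by $\cosh^2h=1/\mu_0$ and $\cosh^{-2}(h\vartheta)=1-c_1\epsilon$. Then $\vartheta=O(\sqrt\epsilon)$, and $\vartheta<1$ if $\epsilon_0$ is small. For $0\leq\operatorname{Re}w\leq1$ let
\[
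z(w)=\frac{\cosh^2(hw)}{\cosh^2(h\vartheta)},\qquad (s_w,t_w)=(1-w)(s,t)+w\big(\tfrac12,\tfrac12\big),\qquad
T_w=\big(\Gamma_\tau^{-t_w}\circ\Phi_{z(w)}\circ\Gamma_\pi^{s_w}\big)^{\otimes n},
\]
where $\Phi_z(X)=z\Phi(X)+(1-z)\tr(X)\tau$. This family is bounded and holomorphic. The imaginary parts of $s_w,t_w$ contribute only unitary factors, which do not change Schatten norms.

If $\operatorname{Re}w=0$, then $z(w)\in[0,1-c_1\epsilon]$, so $\|T_w\|_{p\to q'}\leq1$ by~\eqref{eq:noisy}. If $\operatorname{Re}w=1$, then $|z(w)|\leq1/\mu_0$, so $\|T_w\|_{2\to2}=\max\{1,|z(w)|\hat\mu\}^n=1$. Since $z(\vartheta)=1$, the Riesz--Thorin theorem for holomorphic families~\cite[Theorem 3]{DB} gives $(s_\vartheta,t_\vartheta)\in\R(\rho)$. The ribbon is convex and contains the origin, and $t_\vartheta\geq t$. Therefore $\kappa_\rho(t)\leq s_\vartheta/t_\vartheta\leq(s+\vartheta)/t$.
\end{proof}

\subsection{Conditional entropy of a slightly disturbed copy}

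In this subsection $\psi$ is a vector on one copy of $ABE$ together with two arbitrary registers $R,R'$. No constant depends on these registers. We measure the disturbance of the copy by
\[
e(\psi)=\|(I-\proj\varphi)\psi\|^2 .
\]
For $X\in\{B,C\}$ and a unit vector $\psi$, define
\[
f_X(\psi)=f_X(\psi|R)=-S(X|R)_\psi-\bra\psi\log\rho_X\ket\psi .
\]
If $\psi_X$ is supported in the support of $\rho_X$, this equals $D(\psi_{XR}\|\rho_X\otimes\psi_R)$. In particular it vanishes when $e(\psi)=0$. Let $\ell(x)=x\log(2+1/x)$. This function is increasing, and $\ell(x)/x$ is decreasing.

The next lemma is a second order continuity bound. Like the bound of Alicki and Fannes~\cite{AF}, it comes from decomposing one mixed state in two ways.

\begin{lemma}\label{lem:af}
Let $\psi,\psi'$ be unit vectors and $X\in\{B,C\}$.
\begin{itemize}
\item[\rm(a)] $|f_X(\psi)|=O(\ell(e(\psi)))$.
\item[\rm(b)] If $e(\psi)\leq x$ and $\|\psi-\psi'\|\leq\gamma\sqrt x$ with $0<\gamma\leq1$, then $|f_X(\psi)-f_X(\psi')|=O(\ell(\gamma x))$.
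\end{itemize}
\end{lemma}

\begin{proof}
Write $f=f_X$. The same formula defines $f$ on mixed states. Extend it to positive operators by $f(cT)=cf(T)$, and put $f(u)=f(\proj u)$ for any vector $u$. Then $|f(u)|=O(\|u\|^2)$. For $T=\proj u+\proj v$ we have
\[
0\leq f(u)+f(v)-f(T)\leq\tr(T)\,S(T/\tr T).
\]
Indeed, the middle expression is $\tr(T)\,I(U;X|R)$, where $U$ is a classical label of the two pure states. This conditional mutual information is at most the Holevo information of the two pure states, which is $S(T/\tr T)$.

For a unit vector $\psi$ and any vector $\Delta$, apply this to both sides of the identity
\[
\proj{\psi+\Delta}+\gamma\proj{\psi-\Delta/\gamma}=(1+\gamma)\big(\proj\psi+\gamma^{-1}\proj\Delta\big).
\]
Put $y=\|\Delta\|^2/\gamma$. The right hand side shows that $S(T/\tr T)$ is at most the binary entropy of $y/(1+y)$. Hence
\begin{equation}\label{eq:two}
\big|f(\psi+\Delta)+\gamma f(\psi-\Delta/\gamma)-(1+\gamma)f(\psi)\big|=O\big(\ell(\|\Delta\|^2/\gamma)\big).
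\end{equation}

(a) Let $e=e(\psi)>0$, let $\Pi$ be the projection on the kernel of $\rho_X$, and put $\nu=\rho_X+e\Pi$. Then
\[
f(\psi)+\bra\psi\Pi\ket\psi\log(1/e)=D(\psi_{XR}\|\nu\otimes\psi_R)\geq-\log\tr\nu\geq-O(e).
\]
Since $\bra\psi\Pi\ket\psi\leq e$, this gives $f(\psi)\geq-O(\ell(e))$.

For the upper bound, choose a unit vector $\psi_0$ with $e(\psi_0)=0$ and $\|\psi-\psi_0\|^2\leq2e$. By~\eqref{eq:two} at $\psi_0$ with $\gamma=1$, we have $f(\psi)+f(2\psi_0-\psi)\leq O(\ell(e))$. The vector $2\psi_0-\psi$ has norm between $1$ and $3$, and disturbance $e$. So the lower bound just proved applies to it, and (a) follows.

(b) Take $\Delta=\psi'-\psi$ and $u=\psi-\Delta/\gamma$. Then $\|u\|\leq1+\sqrt x$ and $e(u)\leq4x$. By (a) and homogeneity, $|f(u)|$ and $|f(\psi)|$ are $O(\ell(x))$. Now use~\eqref{eq:two} and $\gamma\ell(x)\leq\ell(\gamma x)$.
\end{proof}

When $\hat\mu<1$, a copy that loses little relative entropy in the channel must carry little. We prove this by iterating a recovery map, an idea used for entropy contraction in~\cite{GJLL}.

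\begin{lemma}\label{lem:loss}
Let $\psi$ be a unit vector with $\psi_C$ supported in the range of $V$, and let $\delta=f_C(\psi)-f_B(\psi)$. Then $\delta\geq0$, and $f_B(\psi)=O(\ell(k^2\delta+\hat\mu^k))$ for every integer $k\geq1$.
\end{lemma}

\begin{proof}
Write $\psi_{CR}=V\alpha V^\dagger$, and restrict $R$ to the support of $\alpha_R$. Then
\[
\delta=D(\alpha\|\pi\otimes\alpha_R)-D\big((\Phi\otimes\mathrm{id})(\alpha)\|\tau\otimes\alpha_R\big)\geq0 .
\]
Apply Theorem~\ref{thm:recovery} with $\nu=\pi\otimes\alpha_R$. The powers of $\alpha_R$ cancel, so $\mathcal P=\Psi\otimes\mathrm{id}$ for a channel $\Psi$ with $\Psi(\tau)=\pi$. Let $\Theta=\Psi\circ\Phi$. By monotonicity and the triangle inequality,
\[
\mathsf b\big(\alpha,(\Theta^k\otimes\mathrm{id})(\alpha)\big)\leq k\sqrt\delta .
\]
On the other hand, $\|\Theta^k(X)-\tr(X)\pi\|_\pi\leq\hat\mu^k\|X\|_\pi$ for all $X$. Norms on super-operators of $A$ are equivalent, so $\Theta^k$ is within $O(\hat\mu^k)$ of the map $X\mapsto\tr(X)\pi$ in the diamond norm. Therefore
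\[
\mathsf b(\psi_{BR},\tau\otimes\alpha_R)^2\leq\mathsf b(\alpha,\pi\otimes\alpha_R)^2=O(k^2\delta+\hat\mu^k).
\]
The state $\tau\otimes\alpha_R$ has a purification of the form $\varphi\otimes\chi$. So, after enlarging $R'$ if necessary, $\psi_{BR}$ has a purification $\psi'$ with $e(\psi')=O(k^2\delta+\hat\mu^k)$. Since $f_B(\psi)=f_B(\psi')$, Lemma~\ref{lem:af}(a) finishes the proof.
\end{proof}

\subsection{Optimal operators}

Fix $n$ and $0<s\leq t\leq1/2$, and let $G=(\tau^{-t/2}V\pi^{s/2})^{\otimes n}$. As a vector, $G$ is a purification of $\widetilde\rho^{\,\otimes n}$. Writing $X=(\sigma^T)^{1-s}$ and $Y=\omega^t$ in~\eqref{eq:lambda}, we get
\[
\lambda:=\lambda_n(s,t)=\max_{\sigma,\omega}\big\|\omega^{t/2}\,G\,\sigma^{(1-s)/2}\big\|_2^2 ,
\]
where $\sigma$ and $\omega$ are states on $A^n$ and $B^n$. Fix an optimal pair. The equality case of H\"older's inequality gives
\begin{equation}\label{eq:EL}
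G^\dagger\omega^tG=\lambda\sigma^s,\qquad\qquad\tr_{E^n}(G\sigma^{1-s}G^\dagger)=\lambda\omega^{1-t}.
\end{equation}
Consequently
\[
\xi=\lambda^{-1/2}\,\omega^{t/2}\,G\,\sigma^{(1-s)/2}
\]
is a unit vector on $(ABE)^n$, with marginals $\sigma^T$ on $A^n$ and $\omega$ on $B^n$. Put
\[
a=D(\sigma\|\pi_n),\qquad b=D(\omega\|\tau_n),\qquad d_i=D(\omega\|\tau\otimes\omega_{\setminus i}),
\]
where $\omega_{\setminus i}=\tr_{B_i}\omega$ and $\tau$ sits at position $i$. We write $e_i$ for the disturbance of the $i$-th copy.

\begin{lemma}\label{lem:global}
The marginal of $\xi$ on $A^nB^n$ satisfies~\eqref{eq:H}. Moreover $tb\geq sa$.
\end{lemma}

\begin{proof}
By the definition of $\lambda$,
\[
\bra\xi M\otimes N\ket\xi\leq\|(\sigma^T)^{1/2p}M(\sigma^T)^{1/2p}\|_p\ \|\omega^{1/2q}N\omega^{1/2q}\|_q .
\]
The Lieb--Thirring inequality then gives~\eqref{eq:H}.

For the second claim, keep $\sigma,\omega$ fixed. Let $F(x)$ be the logarithm of $\|\omega^{t/2}G\sigma^{(1-s)/2}\|_2^2$ with $(s,t)$ replaced by $(xs,xt)$ everywhere, including in $G$. By (R1),
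\[
F(x)\leq\log\lambda_n(xs,xt)\leq x\log\lambda\qquad(0<x\leq1),
\]
with equality at $x=1$. So $F'(1)\geq\log\lambda\geq0$. Differentiating and using~\eqref{eq:EL}, we find
\[
F'(1)=t\tr\omega(\log\omega-\log\tau_n)-s\tr\sigma(\log\sigma-\log\pi_n)=tb-sa.\qedhere
\]
\end{proof}

The following lemma is the main step. The $i$-th copy of $\xi$ is disturbed by an amplitude of order $\sqrt{d_i}$. However, up to the much smaller amplitude $\sqrt{td_i}$, it is still an output of the original isometry $V$.

\begin{lemma}\label{lem:local}
For each $i$ there is an isometry $W=V\otimes W'$ from $A^n$ to $C^n$, with $V$ acting on the $i$-th copy, such that the unit vector $\xi^i=W\sigma^{1/2}$ satisfies
\[
\|\xi-\xi^i\|\leq3\sqrt{td_i}\qquad\text{and}\qquad e_i(\xi^i)\leq(t/s)\,d_i .
\]
\end{lemma}

\begin{proof}
Let $\omega'=\tau\otimes\omega_{\setminus i}$. The operator $\omega'^{\,t/2}G$ is the tensor product of $V\pi^{s/2}$ on the $i$-th copy with an operator on the other copies. So its polar decomposition has the form
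\[
\omega'^{\,t/2}G=\sqrt{\lambda'}\;W\sigma'^{\,s/2},
\]
where $W=V\otimes W'$ is an isometry and $\sigma'=\pi\otimes\sigma''$ is a state. The pair $(\sigma',\omega')$ achieves the value $\lambda'$ in the maximization defining $\lambda$, so $\lambda'\leq\lambda$. Consider
\[
\zeta=\lambda^{-1/2}\,\omega'^{\,t/2}G\sigma^{(1-s)/2}=\sqrt{\lambda'/\lambda}\;W\sigma'^{\,s/2}\sigma^{(1-s)/2}.
\]
We compute its norm from both expressions, using~\eqref{eq:EL} for the first:
\[
\|\zeta\|^2=Q_t(\omega\|\omega')=(\lambda'/\lambda)\,Q_s(\sigma\|\sigma').
\]
By~\eqref{eq:Q}, it follows that $\|\zeta\|\leq1$, and that both $\lambda'/\lambda$ and $Q_s(\sigma\|\sigma')$ lie in $[e^{-td_i},1]$.

Log-convexity of $Q_x(\sigma\|\sigma')$ on $[s/2,1]$ gives $Q_s\leq Q_{s/2}^{2/3}$, since $(1-s)/(1-s/2)\geq2/3$. On $[0,1/2]$ it gives $Q_s\leq Q_{1/2}^{2s}$. Therefore
\[
\langle\xi,\zeta\rangle=Q_{t/2}(\omega\|\omega')\geq e^{-td_i/2},\qquad
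\langle\xi^i,\zeta\rangle=\sqrt{\lambda'/\lambda}\;Q_{s/2}(\sigma\|\sigma')\geq e^{-2td_i}.
\]
Hence $\|\xi-\zeta\|^2\leq td_i$ and $\|\xi^i-\zeta\|^2\leq4td_i$, which proves the first bound.

The $i$-th copy of the vector $W\sigma'^{\,1/2}$ is exactly $V\pi^{1/2}=\varphi$. So
\[
e_i(\xi^i)\leq\|\sigma^{1/2}-\sigma'^{\,1/2}\|_2^2=2-2Q_{1/2}(\sigma\|\sigma')\leq(t/s)d_i.\qedhere
\]
\end{proof}

We now add up the contributions of the copies by telescoping sums, in the manner of Leung and Smith~\cite{LS}. Put
\[
L=\log(1/t),\qquad\Sigma=\sum_id_i,\qquad\err=L\,(\sqrt t\,\Sigma+nt^7).
\]

\begin{lemma}\label{lem:sum}
Suppose that $0<\hat\mu<1$ and $s\geq\eta_\infty t$. Then
\[
\text{\rm(a)}\quad b\leq\eta_\infty a+O(\err),\qquad\qquad\text{\rm(b)}\quad\Sigma=O\big(L^3(a+\err)\big).
\]
The constants do not depend on $n$, $s$ or $t$.
\end{lemma}

\begin{proof}
Since $\hat\mu>0$, the channel $\Phi$ is not constant, and so $\eta_\infty>0$. Thus $t/s=O(1)$, and Lemma~\ref{lem:local} shows that $e_i(\xi^i)$ and $e_i(\xi)$ are $O(d_i)$. Note also that
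\begin{equation}\label{eq:ell}
\ell(x)=O\big(L(x+t^7)\big)\ \text{ for all }x\geq0,\qquad\text{and hence}\qquad\sum_i\ell(\sqrt t\,d_i)=O(\err).
\end{equation}
For $X\in\{B,C\}$ let
\[
\D_X(\psi)=-S(X^n)_\psi-\sum_i\bra\psi\log\rho_{X_i}\ket\psi .
\]
Then $\D_B(\xi)=b$. Since $\xi$ is pure, $S(C^n)_\xi=S(\sigma)$. So
\[
\D_C(\xi)=a+\sum_i\bra\xi K_i\ket\xi,\qquad K_i=\log\rho_{A_i}-\log\rho_{C_i}.
\]
The operator $K_i$ annihilates $\varphi$, so $\|K_i\psi\|=O(\sqrt{e_i(\psi)})$. The marginals of $\xi^i$ on $A_i$ and $C_i$ are $\sigma_i^T$ and $V\sigma_iV^\dagger$, where $\sigma_i$ is the $i$-th marginal of $\sigma$. So $\bra{\xi^i}K_i\ket{\xi^i}=0$, and
\[
|\bra\xi K_i\ket\xi|\leq\|\xi-\xi^i\|\,(\|K_i\xi\|+\|K_i\xi^i\|)=O(\sqrt t\,d_i).
\]
We conclude that
\begin{equation}\label{eq:DC}
\D_C(\xi)=a+O(\err).
\end{equation}

(a) Choose an isometry $U:C\to CF$ that maps every $v$ in the range of $V$ to $v\otimes\ket0$, and whose range lies in $\operatorname{ran}(V)\otimes\mathcal H_F$. Let $\psi_i$ be obtained from $\xi$ by applying $U$ to the first $i$ copies and attaching $\ket0_F$ to the others. The register $C_i$ of $\xi^i$ lies in the range of $V$, so
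\[
\|\psi_i-\psi_{i-1}\|\leq2\|\xi-\xi^i\|\leq6\sqrt{td_i},\qquad e_i(\psi_{i-1})=e_i(\xi)=O(d_i).
\]
Let $R$ consist of the registers $X_j$ with $j\neq i$. The vectors $\psi_i$ and $\psi_{i-1}$ have the same marginal on $R$. Hence
\[
\D_X(\psi_i)-\D_X(\psi_{i-1})=f_{X_i}(\psi_i|R)-f_{X_i}(\psi_{i-1}|R)=O(\ell(\sqrt t\,d_i)),
\]
by Lemma~\ref{lem:af}(b) with $\gamma=\sqrt t$. Summing over $i$ gives $\D_X(\psi_n)=\D_X(\xi)+O(\err)$ for both choices of $X$.

The marginal of $\psi_n$ on $C^n$ is the image under $V^{\otimes n}$ of some state $\hat\sigma$ on $A^n$. Therefore
\[
\D_B(\psi_n)=D(\Phi^{\otimes n}(\hat\sigma)\|\tau_n)\leq\eta_\infty D(\hat\sigma\|\pi_n)=\eta_\infty\D_C(\psi_n).
\]
Together with~\eqref{eq:DC}, this proves (a).

(b) Let $R_i=C_1\cdots C_{i-1}B_{i+1}\cdots B_n$. The following sum telescopes:
\[
\sum_i\big[f_{C_i}(\xi|R_i)-f_{B_i}(\xi|R_i)\big]=\D_C(\xi)-\D_B(\xi)\leq a+O(\err).
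\]
By Lemma~\ref{lem:af}(b), replacing $\xi$ by $\xi^i$ changes each of $f_{C_i}(\cdot|R_i)$ and $f_{B_i}(\cdot|R_i)$ by $O(\ell(\sqrt t\,d_i))$. So the numbers $\delta_i=f_{C_i}(\xi^i|R_i)-f_{B_i}(\xi^i|R_i)$ satisfy $\sum_i\delta_i\leq a+O(\err)$.

Choose $k=O(L)$ with $\hat\mu^k\leq t^7$. Lemma~\ref{lem:loss} and~\eqref{eq:ell} give $f_{B_i}(\xi^i|R_i)=O(L^3\delta_i+Lt^7)$. The register $R_i$ contains all $B_j$ with $j\neq i$. So by strong subadditivity,
\[
d_i\leq f_{B_i}(\xi|R_i)=O\big(L^3\delta_i+Lt^7+\ell(\sqrt t\,d_i)\big).
\]
Summing over $i$ proves (b).
\end{proof}

\subsection{Proof of the main theorem}

We need one more lemma, which removes the dependence on $n$.

\begin{lemma}\label{lem:extract}
Fix $0<s\leq t<1$ and $x>0$. Suppose that for every $n$ there is a unit vector $\xi$ on $(ABE)^n$ whose marginal on $A^nB^n$ satisfies~\eqref{eq:H}, and for which $e_i(\xi)\leq x$ for at least $n/2$ indices $i$. Then there is a state $\theta_{AB}$ with $\|\theta_{AB}-\rho_{AB}\|_1\leq2\sqrt x$ and $(s,t)\in\R(\theta_{AB})$.
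\end{lemma}

\begin{proof}
Call $i$ good if $e_i(\xi)\leq x$. Fix $k$. For each $j\leq k$, partition the states on $(ABE)^j$ into finitely many classes of diameter at most $1/k$. Color every set of $j$ good indices by the class of the corresponding marginal of $\xi$, with the indices in increasing order. By Ramsey's theorem, for large $n$ there are $k$ good indices all of whose subsets of any given size have the same color.

Take the marginal of $\xi$ on these indices, let $k\to\infty$, and pass to a diagonal subsequence. We obtain states $\alpha_j$ on $(ABE)^j$ that satisfy the hypothesis of Theorem~\ref{thm:definetti}. Thus $\alpha_j=\int\theta^{\otimes j}dP(\theta)$. Inequality~\eqref{eq:H} passes to marginals and limits, so it holds for every $\alpha_j$. Moreover $\bra\varphi\alpha_1\ket\varphi\geq1-x$. Hence some $\theta^0$ in the support of $P$ has $\bra\varphi\theta^0\ket\varphi\geq1-x$, and so $\|\theta^0_{AB}-\rho_{AB}\|_1\leq2\sqrt x$.

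By Lemma~\ref{lem:pinch}, it remains to prove~\eqref{eq:H} for $(\theta^0)^{\otimes k}$. Fix $M,N\geq0$ on $k$ copies, and define
\[
g(\theta)=\tr[\theta_{AB}^{\otimes k}(M\otimes N)],\qquad g_A(\theta)=\tr(\theta_A^{\otimes k}M^p),\qquad g_B(\theta)=\tr(\theta_B^{\otimes k}N^q).
\]
We may assume that $g(\theta^0)>0$. Let $0<\epsilon<g(\theta^0)$. Let $\mathcal U$ be the open set on which these three functions differ from their values at $\theta^0$ by less than $\epsilon$. Then $P(\mathcal U)>0$.

Consider measuring the observable $M^p$ on each of $l$ groups of $k$ copies of $A$. Let $\Pi_l$ be the projection on the event that the average outcome is at most $g_A(\theta^0)+\epsilon$. As $l\to\infty$, its probability under copies of $\theta$ tends to $1$ if $g_A(\theta)<g_A(\theta^0)+\epsilon$, and to $0$ if $g_A(\theta)>g_A(\theta^0)+\epsilon$. Define $\Pi'_l$ in the same way from $N^q$.

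Apply~\eqref{eq:H} for $\alpha_{k(r+l)}$ to $M^{\otimes r}\otimes\Pi_l$ and $N^{\otimes r}\otimes\Pi'_l$, and let $l\to\infty$. This gives
\[
P(\mathcal U)\,\big(g(\theta^0)-\epsilon\big)^r\leq\big(g_A(\theta^0)+\epsilon\big)^{r/p}\big(g_B(\theta^0)+\epsilon\big)^{r/q}.
\]
Take $r$-th roots, let $r\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is (R4). For the upper bound we first treat two extreme cases.

If $\hat\mu=0$, then $\rho=\rho_A\otimes\rho_B$, and H\"older's inequality gives $\kappa_\rho(t)=0$. If $\hat\mu=1$, then the composition of $\Phi$ with the Petz map $\Gamma_\pi\circ\Phi^\dagger\circ\Gamma_\tau^{-1}$ fixes a non-zero traceless $X$, which we may take to be hermitian. For small $\epsilon$, the states $\pi+\epsilon X$ and $\pi$ are both recovered from their images by this channel. So $\eta_1=1\geq\kappa_\rho(t)$.

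Now let $0<\hat\mu<1$. Since $\kappa_\rho\leq1$, it suffices to treat small $t$. Let $s=\kappa t$ with $\eta_\infty<\kappa\leq1$. Lemmas~\ref{lem:global} and~\ref{lem:sum}(a) give $(\kappa-\eta_\infty)a=O(\err)$. Substituting this in Lemma~\ref{lem:sum}(b), we get
\[
\Sigma\leq\frac{c_0L^4}{\kappa-\eta_\infty}\,(\sqrt t\,\Sigma+nt^7),
\]
where $c_0$ depends only on $\rho$. Choose $\kappa=\eta_\infty+2c_0\sqrt t\,L^4$. If this exceeds $1$ there is nothing to prove. Otherwise the last inequality reads $\Sigma\leq\frac12\Sigma+\frac12nt^{13/2}$, so $\Sigma\leq nt^6$ for every $n$.

Thus at least half of the indices have $d_i\leq2t^6$, and for these $e_i(\xi)=O(t^6)$. By Lemmas~\ref{lem:global} and~\ref{lem:extract}, there is a state $\theta$ with $\|\theta-\rho\|_1=O(t^3)$ and $(\kappa t,t)\in\R(\theta)$. Theorem~\ref{thm:cont}, with $\kappa_0=\eta_\infty$, now gives
\[
\kappa_\rho(t)\leq\kappa+O(t^{3/2})/t=\eta_\infty+O(\sqrt t\,L^4).\qedhere
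\]
\end{proof}

\section{Some consequences and examples}\label{sec:examples}

\subsection{Continuity of the regularized constant}

\begin{corollary}
{\rm(a)} Define $\eta_\infty^{(p)}$ as $\eta_\infty$, with $D$ replaced by the sandwiched divergence $\widetilde D_p$. Then $\eta^{(p)}_\infty\to\eta_\infty$ as $p\downarrow1$.

{\rm(b)} In fixed dimensions, $\eta_\infty$ is continuous on the set of states with invertible marginals.
\end{corollary}

\begin{proof}
(a) For fixed $n$ and $\sigma$ the ratio of divergences converges, so the lower limit is at least $\eta_\infty$. Let $\eta_\infty<\kappa<1$. By Theorem~\ref{thm:main} and convexity, $(\kappa t,t)\in\R(\rho)$ for all small $t$. Since $\widetilde D_p\leq\widetilde D_{q'}$, inequality~\eqref{eq:renyi} gives $\eta_\infty^{(p)}\leq\kappa$ for all $p$ close to $1$. If $\eta_\infty=1$, we use data processing instead.

(b) Being a supremum of continuous ratios, $\eta_\infty$ is lower semi-continuous. Theorem~\ref{thm:cont} shows that $s^*$ is upper semi-continuous at every state with $\hat\mu<1$. At the other states $s^*$ takes its largest possible value $1$. The two functions agree by Theorem~\ref{thm:main}.
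\end{proof}

\subsection{Agreeing on a random string}

Alice and Bob share $\rho_{AB}^{\otimes n}$, with $n$ as large as they wish. In a \emph{$(k,c)$-protocol} Alice makes a measurement that produces a string $Z$ and a message from a set of size at most $e^c$. We require that $\Pr[Z=z]\leq e^{-k}$ for all $z$. Bob receives the message and makes a measurement that produces a guess $Z'$.

\begin{theorem}\label{thm:agree}
Let $\rho_{AB}$ be any finite dimensional state, and let $\epsilon>0$.
\begin{itemize}
\item[\rm(a)] There are $(k,c)$-protocols with $k\to\infty$, $c\leq(1-s^*+\epsilon)k$ and $\Pr[Z=Z']\to1$.
\item[\rm(b)] There is $\gamma>0$ such that every $(k,c)$-protocol with $c\leq(1-s^*-\epsilon)k$ has $\Pr[Z=Z']\leq e^{-\gamma k}$, whatever the number of copies.
\end{itemize}
\end{theorem}

The arguments for the two parts are known. Entropic rates for this task go back to Devetak and Winter~\cite{DW}. Hypercontractive converses were given in~\cite{CGMS,GR} for classical sources and in~\cite{DY} for isotropic states. Theorem~\ref{thm:main} is what makes the two thresholds meet for every state.

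\begin{proof}
(a) If $\eta_\infty=0$, Alice sends her whole string. Otherwise, Theorem~\ref{thm:main} gives a state $\sigma$ on some number $m$ of copies such that $a=D(\sigma\|\pi_m)$ and $b=D(\Phi^{\otimes m}(\sigma)\|\tau_m)>0$ satisfy $b/a>s^*-\epsilon/2$. Fix a small $\delta>0$, let $r\to\infty$, and put $k=r(a+\delta)$.

We use two standard facts~\cite{Tom}. By asymptotic equipartition, there are states $\hat\sigma\leq e^k\pi_{mr}$ with $\|\hat\sigma-\sigma^{\otimes r}\|_1\to0$. By Stein's lemma, there are tests $N$ that accept $\Phi^{\otimes mr}(\hat\sigma)$ with probability tending to $1$, and accept $\tau_{mr}$ with probability at most $e^{-r(b-\delta)}$. Alice's test $M=e^{-k}(\pi_{mr}^{-1/2}\hat\sigma\pi_{mr}^{-1/2})^T$ accepts with probability $e^{-k}$, and then leaves Bob in the state $\Phi^{\otimes mr}(\hat\sigma)$.

Alice applies $M$ to $\lceil e^{k+r\delta}\rceil$ blocks of $mr$ copies, and lets $Z$ be the first accepted block. With vanishing probability there is none, and she then outputs a long private random string. The blocks are divided into intervals of length $\lceil e^{r(b-2\delta)}\rceil$, and she announces the interval containing $Z$. Bob applies $N$ to each block of this interval. Given $Z$, his state on every other block is at most $2\tau_{mr}$. So with probability tending to $1$ he accepts block $Z$ and no other. The cost is $c=r(a-b+4\delta)+O(1)$, which proves (a) for small $\delta$.

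(b) Choose $(s,t)\in\R(\rho)$ with $s/t\leq s^*+\epsilon/2$. Let $\{M_{z,y}\}$ be Alice's measurement, where $y$ is the message, and let $\{N_{z|y}\}_z$ be Bob's. Put $u_{zy}=\tr(\rho_A^{\otimes n}M_{z,y})$ and $v_{zy}=\tr(\tau_nN_{z|y})$. Then $u_{zy}\leq e^{-k}$, $\sum u_{zy}=1$ and $\sum v_{zy}\leq e^c$. By (R3) and H\"older's inequality,
\[
\Pr[Z=Z']\leq\sum_{z,y}u_{zy}^{1-s}v_{zy}^t\leq e^{-k(t-s)}\sum_{z,y}u_{zy}^{1-t}v_{zy}^t\leq e^{-k(t-s)+ct}\leq e^{-t\epsilon k/2}.\qedhere
\]
\end{proof}

\subsection{One copy versus many}

The question in~\cite{DB} was posed for the one-copy constant. By Theorem~\ref{thm:main}, the answer is positive exactly when $\eta_1=\eta_\infty$.

\begin{corollary}
Every separable state has $s^*=\eta_1$. There are entangled states with $s^*>\eta_1$.
\end{corollary}

\begin{proof}
If $\rho_{AB}$ is separable, then $\Phi$ is a measurement followed by a preparation. Let $\sigma$ be a state on $A^n$, and let $\sigma_{i|y}$ be the state of $A_i$ given the outcomes $y$ on the earlier copies. The chain rule and data processing give
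\[
D(\Phi^{\otimes n}(\sigma)\|\tau_n)\leq\sum_i\mathbb E_yD(\Phi(\sigma_{i|y})\|\tau)\leq\eta_1\sum_i\mathbb E_yD(\sigma_{i|y}\|\pi)\leq\eta_1D(\sigma\|\pi_n).
\]

For the second claim we follow Cao~\cite{Cao} in starting from the theorem of Hastings~\cite{Has}. It provides a unital channel $\mathcal E$ such that the minimum output entropy of $\mathcal E\otimes\overline{\mathcal E}$ is less than twice that of $\mathcal E$. Let $\mathcal F=\mathcal E\oplus\overline{\mathcal E}$, acting on $\mathbb C^d$ and erasing off-diagonal blocks, and let $\tau=I/d$. The numbers $c_j=\max_\sigma D(\mathcal F^{\otimes j}(\sigma)\|\tau_j)$ then satisfy $c_2>2c_1$.

On $\mathbb C^d\oplus\mathbb C$ take $\pi=\epsilon\tau\oplus(1-\epsilon)$. Let $\Phi$ measure the summand, and then apply $\mathcal F$ or output $\tau$, respectively. Put $\Lambda=\log(1/\epsilon)$. Inputs in the first summands show that $\eta_2\geq c_2/(2\Lambda+2\log d)$.

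To bound $\eta_1$, by data processing it suffices to take $\sigma=x\sigma'\oplus(1-x)$. The input divergence is at least $xD(\sigma'\|\tau)$, and also at least $x(\Lambda+\log x-1)$. The output divergence is at most $xc_1$ by convexity. It is also at most $2dx^2D(\sigma'\|\tau)$, by the $\chi^2$ bound and Pinsker's inequality. Treating $x\leq\Lambda^{-2}$ and $x>\Lambda^{-2}$ separately, we get $\eta_1\leq(c_1+o(1))/\Lambda$ as $\epsilon\to0$. So $s^*\geq\eta_2>\eta_1$ for small $\epsilon$.
\end{proof}

\subsection{The completely bounded ribbon}

To avoid regularization, a second ribbon is defined in~\cite{DB}. It consists of the pairs $0\leq s\leq t<1$ for which $\Omega=\Gamma_\tau^{-t}\circ\Phi\circ\Gamma_\pi^s$ has completely bounded $p\to q'$ norm at most $1$. Bardet and Rouz\'e~\cite{BR} showed that completely bounded hypercontractivity fails for quantum Markov semigroups. The same failure occurs for every correlated state.

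\begin{theorem}\label{thm:cb}
If $\rho_{AB}\neq\rho_A\otimes\rho_B$, then its completely bounded ribbon is the diagonal $\{s=t\}$.
\end{theorem}

\begin{proof}
The diagonal is included by~\cite[Theorem 13]{DB}. Let $s<t$ and $r=1/(t-s)\in(1,\infty)$. We use an auxiliary qubit. The definition of the norm and its duality formula~\cite[Appendix A]{DB} give, for $X,T\geq0$,
\[
\|\Omega\|_{\mathrm{CB},p\to q'}\geq\frac{\tr[T\,(\mathrm{id}\otimes\Omega)(X)]}{\|X\|_p\,\|T\|_{(p',q)}},\qquad
\|T\|_{(p',q)}=\max_{Z\geq0,\ \|Z\|_r=1}\|(Z^{1/2}\otimes I)T(Z^{1/2}\otimes I)\|_q .
\]
We have $\Omega(\pi^{1/p})=\tau^{1/q'}$. Since $\rho$ is not a product, the range of $\Omega$ is not spanned by this operator. So there are hermitian $H,J$ with $\tr(J\tau^{1/q'})=0$ and $\tr(J\,\Omega(H))=1$. For small $\epsilon,\beta>0$ take $X=vv^\dagger$ and $T=ww^\dagger$, where
\[
v=\begin{pmatrix}\pi^{1/2p}\\ \epsilon H\pi^{-1/2p}\end{pmatrix},\qquad
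w=\begin{pmatrix}\tau^{1/2q}\\ \beta J\tau^{-1/2q}\end{pmatrix}.
\]
The numerator is at least $1+2\epsilon\beta$. Also $\|X\|_p=\|v^\dagger v\|_p\leq1+c\epsilon^2$ for a constant $c>0$. Constants may depend on $p,q,H,J$ in this proof.

It remains to bound the $q$-norm of
\[
w^\dagger(Z\otimes I)w=Z_{00}\tau^{1/q}+\beta\big(Z_{01}\tau^{1/2q}J\tau^{-1/2q}+Z_{10}\tau^{-1/2q}J\tau^{1/2q}\big)+\beta^2Z_{11}\tau^{-1/2q}J^2\tau^{-1/2q}.
\]
If $Z_{00}<1/2$, this norm is less than $1$ for small $\beta$. Otherwise we use that the $q$-norm is smooth near $\tau^{1/q}$, with gradient $\tau^{1/q'}$. The middle term is orthogonal to this gradient, and $|Z_{01}|^2\leq Z_{11}$. So the norm is at most $Z_{00}+O(\beta^2)Z_{11}$. Since $Z_{00}^r+Z_{11}^r\leq1$, H\"older's inequality bounds this by $1+O(\beta^{2r'})=1+o(\beta^2)$.

With $\epsilon=\beta/c$, the ratio is at least $1+\beta^2/c-o(\beta^2)$, which exceeds $1$ for small $\beta$.
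\end{proof}

In particular the two ribbons already differ for a pair of uniform bits with correlation strictly between $0$ and $1$. This contradicts~\cite[Theorem 18 and Remark 8]{DB}, according to which they agree for classical states. In the proof given there, the unitaries that make the blocks commute depend on the operator over which an infimum is taken, so they cannot be fixed in advance. The facts from~\cite{DB} used in this paper do not rely on that statement.

\section{Conclusion}\label{sec:conclusion}

We proved that the limiting slope of the quantum hypercontractivity ribbon is the regularized strong data processing constant. The proof does not reduce either quantity to one copy. It extracts from the optimal operators a nearby state that is exactly hypercontractive, and then uses the continuity of the ribbon.

We do not know whether $\eta_\infty$ can be computed to any given accuracy, since our argument gives no rate for the convergence of $\eta_n$. We also do not know the optimal order of the error term in Theorem~\ref{thm:main}. Finally, it would be interesting to find analogues of Theorem~\ref{thm:agree} for interactive protocols and for quantum messages.

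\begin{thebibliography}{99}
\small
\bibitem{AG} R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator, Ann. Probab. 4 (1976).
\bibitem{AF} R. Alicki and M. Fannes, Continuity of quantum conditional information, J. Phys. A 37 (2004).
\bibitem{AGKN} V. Anantharam, A. Gohari, S. Kamath and C. Nair, On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover, arXiv:1304.6133.
\bibitem{BR} I. Bardet and C. Rouz\'e, Hypercontractivity and logarithmic Sobolev inequality for non-primitive quantum Markov semigroups and estimation of decoherence rates, Ann. Henri Poincar\'e 23 (2022).
\bibitem{BDR} S. Beigi, N. Datta and C. Rouz\'e, Quantum reverse hypercontractivity: its tensorization and application to strong converses, Comm. Math. Phys. 376 (2020).
\bibitem{CGMS} C. Canonne, V. Guruswami, R. Meka and M. Sudan, Communication with imperfectly shared randomness, IEEE Trans. Inf. Theory 63 (2017).
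\bibitem{Cao} Y. Cao, Counterexamples to the tensorization property of strong data processing inequalities for quantum divergences, arXiv:2608.13204.
\bibitem{CDR} H.-C. Cheng, N. Datta and C. Rouz\'e, Strong converse bounds in quantum network information theory, IEEE Trans. Inf. Theory 67 (2021).
\bibitem{DB} P. Delgosha and S. Beigi, Impossibility of local state transformation via hypercontractivity, Comm. Math. Phys. 332 (2014); arXiv:1307.2747.
\bibitem{DW} I. Devetak and A. Winter, Distilling common randomness from bipartite quantum states, IEEE Trans. Inf. Theory 50 (2004).
\bibitem{DGOYZ} Y. Dong, L. Gao, F. Ou, P. Yao and H. Zhou, Dimension-free approximate tensorization of quantum hypercontractivity for qudit depolarizing semigroups, arXiv:2606.17729.
\bibitem{DY} Y. Dong and P. Yao, Communication complexity of common randomness generation with isotropic states, preprint (2023).
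\bibitem{GJLL} L. Gao, M. Junge, N. LaRacuente and H. Li, Complete positivity order and relative entropy decay, arXiv:2209.11684.
\bibitem{GW} L. Gao and L. Wang, Quantum entropy contraction and factorization from hypercontractivity, arXiv:2609.20753.
\bibitem{GT} I. George and M. Tomamichel, A unified approach to quantum contraction and correlation coefficients, arXiv:2505.15281.
\bibitem{GR} V. Guruswami and J. Radhakrishnan, Tight bounds for communication-assisted agreement distillation, CCC 2016.
\bibitem{Has} M. B. Hastings, Superadditivity of communication capacity using entangled inputs, Nature Physics 5 (2009).
\bibitem{HRF} C. Hirche, C. Rouz\'e and D. Stilck Fran\c ca, On contraction coefficients, partial orders and approximation of capacities for quantum channels, Quantum 6 (2022), 862.
\bibitem{HM} R. L. Hudson and G. R. Moody, Locally normal symmetric states and an analogue of de Finetti's theorem, Z. Wahrsch. Verw. Gebiete 33 (1976).
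\bibitem{JRSWW} M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter, Universal recovery maps and approximate sufficiency of quantum relative entropy, Ann. Henri Poincar\'e 19 (2018).
\bibitem{King} C. King, Hypercontractivity for semigroups of unital qubit channels, Comm. Math. Phys. 328 (2014).
\bibitem{LS} D. Leung and G. Smith, Continuity of quantum channel capacities, Comm. Math. Phys. 292 (2009).
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{RN} C. Ryll-Nardzewski, On stationary sequences of random variables and the de Finetti's equivalence, Colloq. Math. 4 (1957).
\bibitem{Tom} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer, 2016.
\end{thebibliography}

\end{document}
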